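\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\rr}{\mathsf r}
\newcommand{\sca}{\mathsf s}
\newcommand{\LL}{\mathsf L}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Pack}{\mathsf{Pack}}
\newcommand{\Slot}{\mathsf{Slot}}
\newcommand{\Unpack}{\mathsf{Unpack}}
\newcommand{\Expand}{\mathsf{Expand}}
\newcommand{\MatVec}{\mathsf{MatVec}}
\newcommand{\Mult}{\mathsf{Mult}}
\newcommand{\ini}{\mathsf{ini}}
\newcommand{\nom}{\mathsf{nom}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\cc}{\mathbf c}
\newcommand{\tF}{\tilde F}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{Ring-LWE based Encrypted Controller with\\ One External Product per Time Step}
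\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every linear dynamic controller stabilizing a linear plant can run on a Ring Learning With Errors (Ring-LWE) based cryptosystem with exactly one external product per time step, provided that the ring dimension and the modulus exceed explicit bounds.
The encrypted controller operates forever without bootstrapping or re-encryption, and its output stays within any prescribed distance of the unencrypted one under bounded disturbances.
The best earlier design known to us with these operating conditions and encrypted parameters takes $\Theta(\kappa\log n+\log m)$ external products for order $n$ and $m$ outputs, where $\kappa$ can be as large as $n$, and it requires an integer state matrix.
Here the state matrix may be any real matrix.
The state is updated once per block of samples, and this update travels in spare coefficients of the products that generate the output.
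We also prove that one product per step is necessary for any fixed program of external products and additive operations that must serve controllers with sufficiently different first Markov parameters.
The price is a periodic schedule of stored keys and a larger modulus, both of which we bound.
\end{abstract}

\section{Introduction}

A networked controller has access to the measurements of the plant and holds the parameters of the control law.
Encrypted control~\cite{Kogiso} protects both by evaluating the law with homomorphic encryption.
Since this evaluation must finish within each sampling period, the number of expensive homomorphic operations per time step is a basic measure of a design.

Dynamic controllers are difficult to encrypt because their state is multiplied recursively.
This leads to the requirement of an integer state matrix~\cite{Cheon}.
It can be met by re-encrypting the output~\cite{Kim23,KimFurther}, by a periodic approximation~\cite{Kim21}, or by redesigning the controller from the plant model~\cite{Lee25}.
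Other designs avoid the recursion altogether through re-encryption~\cite{Teranishi,Lee24}.

Jang et al.~\cite{Jang} showed that the recursion can be continued indefinitely on a Ring-LWE based cryptosystem~\cite{LPR}, using the external product of~\cite{CGGI}.
For an integer state matrix and a disturbance-free plant, their Theorems~1 and~2 keep the control input within any $\epsilon>0$ of its nominal value.
With $n$ states, $p$ inputs, and $m$ outputs, the two theorems use $n^2+np+nm$ and $\Theta(n+m+p)$ external products per step.
Song et al.~\cite{Song} reduced the count to
$2+\kappa(1+\log n)+\lceil\log m\rceil$,
where $\kappa\le n$ is the number of blocks in the rational canonical form of the state matrix, which is again an integer matrix.
This is the lowest count that we know of in this setting.

In this paper, we reduce the count to one.
Our main result, Theorem~\ref{thm:one}, gives the guarantee of~\cite{Jang} for every real stabilizing controller and all bounded disturbances, with \emph{exactly one external product in every time step}, including the products that implement automorphisms.
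It suffices that the ring dimension be of order
\[
\mu n+\mu^2(T_0+\log 2\mu),
\]
where $\mu$ is $\max\{m,p\}$ rounded up to a power of two.
Here $T_0=1$ for an integer state matrix, and $T_0=O(\log(1/\epsilon))$ for any fixed closed loop.
For comparison, \cite{Song} needs a ring dimension of order $\mu n$.
Proposition~\ref{prop:lower} shows that the count cannot be lowered in a model that contains the packed designs of~\cite{Jang,Song} and ours.
The improvement is not free: our modulus is larger, and we may store more keys.
Section~\ref{sec:resources} quantifies both.

Two ideas lead to the result.
First, the output is split into a convolution with recent measurements and a term depending on an older state.
The convolution takes one product, and the other term is prepared a block in advance, which gives two products per step.
Second, we merge the two products into one.
The obstacle is that each computation leaves large unwanted terms in the coefficients needed by the other, and that removing them takes further products, which must also serve the convolution.
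We give a four-step schedule that confines these terms to one residue class of exponents for all time.

Several ingredients come from earlier work.
The splitting follows delay-free block convolution~\cite{Gardner}, and block updates of an encrypted state appear in~\cite{Kim21,KimFurther}.
Lemma~\ref{lem:convert} is a quantitative variant of the conversion in~\cite{Kim21}.
We also use the coefficient packing of~\cite{Cheetah,Song}, the homomorphic trace of~\cite{CDKS}, the evaluation of linear maps by automorphisms~\cite{HS} (see also~\cite{Zheng}), and the absorption of an automorphism into an external product~\cite{BJ}.
The contributions here are the constant worst-case count, the merging schedule, the closed-loop analysis of the resulting controller, and the lower bound.

Section~\ref{sec:prelim} recalls the cryptosystem and states the problem.
Section~\ref{sec:two} constructs a controller with two external products per step.
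Section~\ref{sec:one} reduces this to one and proves the lower bound.
Section~\ref{sec:resources} discusses the other resources, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:}
Logarithms are to base two, and $\lceil a\rfloor:=\lfloor a+1/2\rfloor$ is applied entrywise.
We write $\Z_q:=\Z\cap[-q/2,q/2)$.
For vectors and matrices, $\|\cdot\|$ is the (induced) infinity norm, and indices start at zero.
For a polynomial, $\|\cdot\|$ and $\|\cdot\|_1$ are the maximum and the sum of the absolute values of its coefficients.
A superscript $T$ is always a power, never a transpose.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Ring-LWE based cryptosystem}

Let $N$ be a power of two, $q$ an odd integer, $R:=\Z[X]/\langle X^N+1\rangle$, and $R_q:=R/qR$.
Identities between decrypted messages are understood modulo $q$.
Note that $\|ab\|\le\|a\|_1\|b\|$ in $R$.
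For odd $\theta$, the automorphism $\Psi_\theta:a(X)\mapsto a(X^\theta)$ permutes coefficients up to sign.

We use the scheme of \cite[Section~II-A]{Jang}, with secret key $\sk$ and errors bounded by $\sigma\ge1$.
Fix a power of two $\nu\ge2$, and let $d:=\lceil\log_\nu q\rceil$ and $\mathcal G:=[1\ \nu\ \cdots\ \nu^{d-1}]\otimes I_2$.
The following properties are needed.
\begin{enumerate}
\item[H1)] A ciphertext is a vector $\cc\in R_q^2$, and $\Dec(\cc):=[1,-\sk]\cc$.
A fresh encryption is $\Enc(a)=[\sk\cdot b+a+e;\,b]$, with $b$ uniform and $\|e\|\le\sigma$.
\item[H2)] The \emph{external product} of $\mathbf K\in R_q^{2\times2d}$ and $\cc$ is $\mathbf K\boxdot\cc:=\mathbf K\,\mathsf D(\cc)$.
Here $\mathcal G\,\mathsf D(\cc)=\cc$, and each of the $2d$ entries of $\mathsf D(\cc)$ has norm at most $\nu/2$.
\item[H3)] Given an automorphism key for $\theta$, one external product yields a ciphertext $\Phi_\theta(\cc)$ with
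$\Dec(\Phi_\theta(\cc))=\Psi_\theta(\Dec(\cc))+\Delta$ and $\|\Delta\|\le\sigma_\Mult:=dN\sigma\nu$
\cite[Proposition~3]{Jang}.
\end{enumerate}
Adding ciphertexts, multiplying them by an integer or a monomial, and applying $\Psi_\theta$ to their two entries each take $O(N)$ operations in $\Z_q$.

For integers $0\le a\le b$, let $\Theta(a,b)$ be the set of products of the subsets of $\{2^i+1: a<i\le b\}$.
The residues that are $1$ modulo $2^{i+1}$ form a subgroup of index two in those that are $1$ modulo $2^i$, and $2^i+1$ lies in the other coset.
Hence, modulo $2^{b+1}$,
\begin{equation}\label{eq:theta}
\Theta(a,b)\text{ represents each residue that is }1\text{ modulo }2^{a+1}\text{ exactly once.}
\end{equation}

The next proposition is a form of the automorphism-parametrized product of~\cite{BJ}.

\begin{proposition}\label{prop:fused}
For $P\in R$ and odd $\theta$, there is a key $\mathbf K_{P,\theta}\in R_q^{2\times2d}$ such that
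$\mathsf M_{P,\theta}(\cc):=\mathbf K_{P,\theta}\boxdot\Psi_\theta(\cc)$ satisfies, for every $\cc\in R_q^2$,
\[
\Dec(\mathsf M_{P,\theta}(\cc))=P\,\Psi_\theta(\Dec(\cc))+\Delta,\qquad
\|\Delta\|\le\sigma_*:=dN\nu(\sigma+\sigma_\Mult\log N).
\]
\end{proposition}

\textit{Proof:}
By \eqref{eq:theta}, $\Psi_\theta$ is a composition of at most $\log N$ maps $\Psi_{2^i+1}$.
Let $\Phi^*_\theta$ be the corresponding composition of the maps $\Phi_{2^i+1}$.
For each column $\mathcal G_j$ of $\mathcal G$, define the $j$-th column of $\mathbf K_{P,\theta}$ as
$\Phi_\theta^*(\Psi_\theta^{-1}(P)\mathcal G_j)+\Enc(0)$.
It decrypts to $P[1,-\Psi_\theta(\sk)]\mathcal G_j+e_j$, with $\|e_j\|\le\sigma+\sigma_\Mult\log N$.
By H2, $\mathsf M_{P,\theta}(\cc)$ decrypts to
$P[1,-\Psi_\theta(\sk)]\Psi_\theta(\cc)+\sum_je_j\mathsf D(\Psi_\theta(\cc))_j$.
The first term is $P\Psi_\theta(\Dec(\cc))$, and the second has norm at most $\sigma_*$.
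\hfill$\blacksquare$

\begin{remark}
The keys are generated offline, and each column is masked by a fresh encryption of zero.
They therefore hide $P$ if fresh Ring-LWE samples remain pseudorandom given the automorphism keys for $2^i+1$, $1\le i\le\log N$.
The packed designs of~\cite{Jang,Song} need the same circular-security assumption for a smaller range of $i$.
The results below concern correctness and cost, and do not depend on it.
\end{remark}

\subsection{Problem formulation}

Consider the plant
\begin{equation}\label{eq:plant}
x_p(t+1)=Ax_p(t)+Bu(t)+v_x(t),\qquad y(t)=Cx_p(t)+v_y(t),
\end{equation}
with $u(t)\in\R^m$, $y(t)\in\R^p$, and arbitrary disturbances satisfying $\|v_x(t)\|,\|v_y(t)\|\le\bar v$.
We are given a controller
\begin{equation}\label{eq:ctrl}
x(t+1)=Fx(t)+Gy(t),\qquad u(t)=Hx(t),\qquad x(0)=x^\ini\in\R^n,
\end{equation}
with \emph{real} matrices $F$, $G$, $H$.
It stabilizes the plant, so that for some $M\ge1$ and $0\le\lambda<1$,
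\[
\bar A:=\begin{bmatrix}A&BH\\GC&F\end{bmatrix}\quad\text{satisfies}\quad\|\bar A^k\|\le M\lambda^k\quad(k\ge0).
\]
A bound $\chi$ on $\|x_p(0)\|$ and $\|x^\ini\|$ is known.
The superscript $\nom$ marks the signals of the loop \eqref{eq:plant}--\eqref{eq:ctrl}.

In \emph{step} $t$, the encrypted controller receives one ciphertext for $y(t-1)$, if $t\ge1$, and sends one ciphertext for $u(t)$.
The sensor only quantizes, packs, and encrypts, and the actuator only decrypts, unpacks, and scales.
There is no other communication, and no bootstrapping or reset.
Given $\epsilon>0$, we require
\begin{equation}\label{eq:goal}
\|u(t)-u^\nom(t)\|\le\epsilon\qquad\text{for all }t\ge0.
\end{equation}
This must hold for all admissible initial states and disturbances, taken to be the same in the two loops, and for all random choices of the cryptosystem.
The objective is to minimize the largest number of external products in a step.

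\section{Encrypted Controller}\label{sec:two}

This section constructs a controller that updates its state once every $T$ steps.
The steps $kT,\dots,(k+1)T-1$ form \emph{block} $k$.

\subsection{Conversion of the state matrix}

Only the transition over a whole block has to be an integer matrix.
As in~\cite{Kim21}, this is achieved by truncating the stable modes and perturbing the others.

\begin{lemma}\label{lem:convert}
For every $F\in\R^{n\times n}$ there is $c_F\ge1$ with the following property.
Let $0<\delta\le1$, $T\ge T_0:=\lceil c_F\log(2/\delta)\rceil$, and let $\Pi\ge c_F/(\delta T)$ be an integer.
Then there are $\tF\in\R^{n\times n}$, $\bar F\in\Z^{n\times n}$, and invertible matrices $W_k=W_{k+\Pi}$ such that
$E:=W_k^{-1}\bar FW_{k-1}-\tF^T$ does not depend on $k$, and
\begin{equation}\label{eq:convert}
\|\tF-F\|,\ \|E\|,\ \|\tF^TE\|\le\delta,\qquad\|W_k\|,\ \|W_k^{-1}\|\le c_F.
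\end{equation}
If all eigenvalues of $F$ on the unit circle are roots of unity, $\Pi$ may instead be the least common multiple of their orders (one, if there are none).
If $F$ is an integer matrix, \eqref{eq:convert} holds with $c_F=\Pi=1$ for every $T\ge T_0:=1$.
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:convert}.\hfill$\blacksquare$

We may enlarge $n$ by padding $F,G,H,x^\ini,\tF,\bar F$ with zeros and $W_k$ with an identity block.
This changes neither the control input nor the constants $M,\lambda,c_F,T_0$.
From now on, $n$ denotes the padded order, which is a power of two.

\subsection{Packing and matrix-vector multiplication}

Let $\mu$ be the least power of two with $\mu\ge\max\{m,p\}$.
Choose a power of two $\ell\ge2$ such that
\begin{equation}\label{eq:layout}
\mu\le\ell\le n,\qquad 2T\mu^2\le n\ell\le N.
\end{equation}
Put $Z:=X^{N/(n\ell)}$ and $Y:=Z^\ell$, so that $Z^{n\ell}=Y^n=-1$, and let $R':=\Z[Z]\subset R$.
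For $\xi\in\Z^n$ and a polynomial $a$, define:
\begin{itemize}
\item $\Pack(\xi):=\sum_{i<n}\xi_iY^i$;
\item $\Slot(a)\in\Z_q^n$, the coefficients of $Y^i$ in $a$, for $i<n$;
\item $\Unpack(a)\in\Z_q^m$, the coefficients of $Y^{in/\mu}$ in $a$, for $i<m$.
\end{itemize}
For a ciphertext $\cc$, let $[\cc]$ be the part of $\Dec(\cc)$ that consists of powers of $Z$.
Taking this part commutes with $\Psi_\theta$ and with multiplication by elements of $R'$.

We use the following packing rule~\cite{Cheetah,Song}.
If the differences $b_i-a_j$ are distinct modulo $n\ell$, then for an integer matrix $S$ and an integer vector $v$,
\begin{equation}\label{eq:rule}
\text{the coefficient of }Z^{b_i}\text{ in }
\Big(\sum_{i',j}S_{i'j}Z^{b_{i'}-a_j}\Big)\Big(\sum_{j'}v_{j'}Z^{a_{j'}}\Big)\text{ is }(Sv)_i.
\end{equation}
Indeed, $b_{i'}-a_j+a_{j'}\equiv b_i$ forces $i'=i$ and $j'=j$.

The state is processed by \emph{instructions}.
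An instruction has a multiplier $P\in R'$, an odd $\theta$, and a factor $\alpha\in\{1,(n\ell)^{-1}\bmod q\}$.
From ciphertexts $\cc'$ and $\cc$, it returns $\cc''$ with
\begin{equation}\label{eq:instr}
[\cc'']=\alpha\big([\cc']+P\,\Psi_\theta([\cc])\big)+\Delta,\qquad\|\Delta\|\le\hat\sigma.
\end{equation}
We write this as $\cc''\gets\alpha(\cc'+P\Psi_\theta\cc)$.
Throughout,
\[
\hat\sigma:=33\,\Omega^3\sigma_*,
\]
where $\Omega\ge1$ bounds $\|P\|_1$ for all multipliers of the design, including those in \eqref{eq:Q} below.
The \emph{direct evaluation} $\cc''=\alpha\cc'+\mathsf M_{P,\theta}(\alpha\cc)$ satisfies \eqref{eq:instr} with one external product.

The procedure $\Expand(\mathbf x)$ starts from $\mathbf v=\mathbf x$ and executes $2\log\ell$ instructions:
\begin{enumerate}
\item For $i=\log n+1,\dots,\log(n\ell)$, set $\mathbf v\gets\alpha(\mathbf v+\Psi_{2^i+1}\mathbf v)$, with $\alpha=(n\ell)^{-1}$ the first time and $\alpha=1$ afterwards.
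\item For $i=1,\dots,\log\ell$, set $\mathbf v\gets\mathbf v+Z^{\ell/2^i}\Psi_{2^i+1}\mathbf v$.
\end{enumerate}
The first loop erases the coefficients outside the slots.
The second fills the space so obtained with $\ell$ conjugates of the packed vector.

\begin{lemma}\label{lem:matvec}
For every $S\in\Z^{n\times n}$, there is a procedure $\MatVec(S,\cdot)$ of $n/\ell$ instructions with the following property.
For every ciphertext $\mathbf x$,
\[
\Slot\big(\Dec(\MatVec(S,\Expand(\mathbf x)))\big)=S\cdot\Slot(\Dec(\mathbf x))+\Delta,\qquad\|\Delta\|\le N\Omega\hat\sigma.
\]
Only the multipliers depend on $S$, and their $1$-norms are at most $\ell\sum_{i,j}|S_{ij}|$.
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:matvec}.\hfill$\blacksquare$

\subsection{Encrypted controller design}

Let $\rr>0$ be the quantization step of the sensor, and let $1/\sca\in\N$ and $1/\LL\in\N$ be scale factors.
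With $\bar y(t):=\lceil y(t)/\rr\rfloor$, the sensor and the actuator compute
\[
\mathbf y(t):=\Enc\Big(\sum_{i<p}\frac{\bar y_i(t)}{\LL}Z^i\Big),\qquad
u(t):=\rr\sca^2\LL\cdot\Unpack(\Dec(\mathbf u(t))).
\]
The control parameters are rounded as
\[
\bar G_{k,j}:=\Big\lceil\frac{W_k\tF^jG}{\sca}\Big\rfloor,\qquad
\bar H_{k,j}:=\Big\lceil\frac{H\tF^{T+j}W_k^{-1}}{\sca}\Big\rfloor,\qquad
\bar D_j:=\Big\lceil\frac{H\tF^jG}{\sca}\Big\rfloor,
\]
where $j<T$ in the first two and $j<2T$ in the last.
They are $\Pi$-periodic in $k$.

\subsubsection{Convolution}
For $t$ in block $k$, let $t_k:=\max\{k-1,0\}T$ and
\[
\mathbf w(t):=\sum_{i=t_k}^{t-1}Z^{\mu(t-1-i)}\mathbf y(i).
\]
Two accumulators, restarted alternately at the beginnings of blocks, maintain this window with $O(1)$ additions and shifts per step.
Its decryption is an element of $R'$ plus an error of norm at most $2T\sigma\le\sigma_*$.
For odd $\theta$, define
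\begin{equation}\label{eq:Q}
Q_\theta:=\sum_{j<2T}\sum_{i<m}\sum_{i'<p}(\bar D_j)_{ii'}\,Y^{in/\mu}Z^{-\theta(\mu j+i')}.
\end{equation}
By \eqref{eq:layout}, the exponents $\theta(\mu j+i')$ are distinct modulo $n\ell/\mu$.
Hence \eqref{eq:rule} shows that the error-free part $w(t)\in R'$ of the window satisfies
\begin{equation}\label{eq:Qw}
\Unpack\big(Q_\theta\Psi_\theta(w(t))\big)=\sum_{i=t_k}^{t-1}\bar D_{t-1-i}\frac{\bar y(i)}{\LL}=:g(t).
\end{equation}
In each step, the controller needs a ciphertext $\mathbf g(t)$ such that
\begin{equation}\label{eq:conv}
\Unpack(\Dec(\mathbf g(t)))=\frac{g(t)+\Delta}{\sca},\qquad\|\Delta\|\le\hat\sigma.
\end{equation}
The direct evaluation $\mathbf g(t)=\mathsf M_{Q_1,1}(\mathbf w(t))/\sca$ achieves this, since its error is at most $\Omega\sigma_*+\sigma_*$.
Here and below, division by $\sca$ means multiplication by the integer $1/\sca$.

\subsubsection{Block computation}
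The measurements of block $k-1$ are collected, as they arrive, in groups indexed by $0\le h<\lceil T\mu/\ell\rceil$.
The groups and their multipliers are
\[
\mathbf b_{k,h}:=\sum_jZ^{\mu j}\,\mathbf y(kT-1-h\ell/\mu-j),\qquad
\Gamma_{k,h}:=\sum_j\sum_{i<n}\sum_{i'<p}(\bar G_{k,h\ell/\mu+j})_{ii'}Y^iZ^{-\mu j-i'},
\]
where $j$ ranges over $0\le j<\ell/\mu$ with $h\ell/\mu+j<T$.

Outputs are grouped by $0\le h<\lceil T\mu/n\rceil$.
Let $S_{k,h}\in\Z^{n\times n}$ have row $i$ of $\bar H_{k,hn/\mu+j}$ as its row $in/\mu+j$, whenever $i<m$, $j<n/\mu$, and $hn/\mu+j<T$.
Its other rows are zero.

During block $k$, the controller executes
\begin{subequations}\label{eq:enc}
\begin{align}
\mathbf x_k&\gets\MatVec(\bar F,\mathbf v_{k-1})+\textstyle\sum_h\Gamma_{k,h}\mathbf b_{k,h}\qquad(k\ge1),\label{eq:encx}\\
\mathbf v_k&\gets\Expand(\mathbf x_k),\\
\mathbf f_{k+1,h}&\gets\MatVec(S_{k,h},\mathbf v_k)\qquad\text{for each }h,
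\end{align}
where each term of the sum is added by one instruction.
In step $t=kT+hn/\mu+j$ of block $k$, with $0\le j<n/\mu$, it sends
\begin{equation}
\mathbf u(t):=\mathbf g(t)+Y^{-j}\mathbf f_{k,h}.
\end{equation}
\end{subequations}

The initial ciphertexts are prepared offline.
We set $\mathbf x_0:=\Enc(\Pack(\lceil W_0x^\ini/(\rr\sca\LL)\rfloor))$.
The ciphertext $\mathbf f_{0,h}$ is a fresh encryption whose slot $in/\mu+j$ holds entry $i$ of $\lceil H\tF^{hn/\mu+j}x^\ini/(\rr\sca^2\LL)\rfloor$.

A block contains at most
\begin{equation}\label{eq:J}
J:=2\log\ell+\frac n\ell\Big(1+\Big\lceil\frac{T\mu}n\Big\rceil\Big)+\Big\lceil\frac{T\mu}\ell\Big\rceil
\end{equation}
instructions.
Their data are available in step $kT$, and their results are not used before step $(k+1)T$.
They can therefore be spread over the block.

\subsection{Performance analysis}

Define the constants
\[
\eta:=M\Big(\chi+\frac{(1+\|G\|)\bar v}{1-\lambda}\Big),\qquad
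\rho:=(1+\|C\|)(\eta+2)+\bar v,\qquad
K:=\frac{M(4+2\|B\|+\|G\|)}{1-\lambda}.
\]
Apply Lemma~\ref{lem:convert} with
\begin{equation}\label{eq:delta}
\delta\le\frac{\min\{1,\epsilon\}}{(1+\|H\|)K\rho},\qquad T\ge T_0.
\end{equation}
Let $\varphi\ge\max_{0\le j\le2T}\|\tF^j\|$ and $\bar\sigma:=2N\Omega\hat\sigma$.
The remaining parameters are chosen so that
\begin{equation}\label{eq:param}
\rr\le\delta,\quad
\sca\le\frac{\delta}{c_F\varphi(n+pT)},\quad
\frac1\sca\in2n\ell\,\N,\quad
\rr\sca\LL\,\bar\sigma\le\frac{\delta}{c_F\varphi},\quad
q>\frac{2(\|H\|\rho+1)}{\rr\sca^2\LL}.
\end{equation}
These conditions can always be met.
The bound $\Omega$ does not depend on $\LL$ or $q$, so $\bar\sigma$ grows with $q$ only as $(\log q)^2$.
After fixing $\rr$ and $\sca$, the last two conditions thus hold for every sufficiently large $q$ and a suitable $\LL$.

\begin{lemma}\label{lem:loop}
Suppose that \eqref{eq:layout}, \eqref{eq:delta}, and \eqref{eq:param} hold.
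Consider any evaluation of \eqref{eq:enc} that satisfies \eqref{eq:instr} and \eqref{eq:conv} and completes the instructions of each block within that block.
Then \eqref{eq:goal} holds.
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:loop}.\hfill$\blacksquare$

\begin{theorem}\label{thm:two}
Suppose that \eqref{eq:layout}, \eqref{eq:delta}, and \eqref{eq:param} hold, and that $J\le T$.
Then the direct evaluation of \eqref{eq:enc} guarantees \eqref{eq:goal} with at most two external products per step and at most $J\Pi+1$ stored keys.
\end{theorem}

\textit{Proof:}
Evaluate $\mathbf g(t)$ and at most one instruction in each step, and apply Lemma~\ref{lem:loop}.
The convolution uses one key, and the keys of the instructions repeat every $\Pi$ blocks.
\hfill$\blacksquare$

\section{Encrypted Controller with Multiplexing}\label{sec:one}

We now let a single external product serve both the convolution and the block computation.
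In this section, $N\ge16n\ell$, so every exponent occurring in $R'$ is a multiple of $16$.

\subsection{Multiplexing algorithm}

For a residue $a$ modulo $8$, \emph{channel} $a$ of a polynomial consists of its terms with exponent congruent to $a$ modulo $8$.
Multiplication by $X^8$ or by an element of $R'$ preserves each channel.
The map $\Psi_\theta$ carries channel $a$ onto channel $\theta a$ by a signed permutation.
The block computation takes place in channel $0$, and the convolution will borrow one of the four odd channels.

Given a ciphertext $\cc$, a multiplier $P\in R'$, and odd $\theta$ and $a$, the procedure $\mathsf{Pair}(\cc,P,\theta,a)$ occupies two consecutive steps $t$ and $t+1$.
In these steps it computes, respectively,
\[
\mathbf z_0:=\mathsf M_{P+X^8Q_\theta,\,\theta}\big(\cc+X^a\mathbf w(t)\big),\qquad
\mathbf z_1:=\mathsf M_{X^8Q_\theta,\,\theta}\big(\cc+X^a\mathbf w(t+1)\big).
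\]
It sets $\mathbf g(t+i):=X^{-\theta a-8}\mathbf z_i/\sca$ for $i=0,1$, and returns $\mathbf z_0-\mathbf z_1$.
The subtraction cancels the product of $Q_\theta$ with $\cc$, which would otherwise spread over all channels.

\begin{lemma}\label{lem:pair}
Let $\sigma_1:=5\Omega\sigma_*$.
\begin{enumerate}
\item $\Dec(\mathbf z_0-\mathbf z_1)=P\Psi_\theta(\Dec(\cc))+\Xi+\Delta$, where $\Xi$ lies in channel $\theta a$ and $\|\Delta\|\le\sigma_1$.
\item Suppose that channel $a$ of $\Dec(\cc)/\sca$ is congruent modulo $q$ to a polynomial of norm at most $3\Omega\sigma_1/\sca$.
Then $\mathbf g(t)$ and $\mathbf g(t+1)$ satisfy \eqref{eq:conv}.
\end{enumerate}
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:pair}.\hfill$\blacksquare$

Each call leaves a large term $\Xi$ in an odd channel, so repeated calls could exhaust the channels.
To prevent this, we maintain an invariant.
A ciphertext $\cc$ is \emph{tidy} if it carries a public odd label $a(\cc)$ such that the other three odd channels of $\Dec(\cc)$ have norm at most $\sigma_1$.
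The zero ciphertext, $\mathbf x_0$, and the $\mathbf b_{k,h}$ are tidy with label $1$, because their odd channels hold only errors of norm at most $T\sigma$.

For tidy $\cc'$ and $\cc$, the instruction $\cc''\gets\alpha(\cc'+P\Psi_\theta\cc)$ is evaluated in four steps as follows.
Among admissible channels, we always take the smallest.
\begin{enumerate}
\item[M1)] Take an odd channel $a\ne a(\cc)$, and compute
$\mathbf h:=\alpha\cc'+\mathsf{Pair}(\alpha\cc,P,\theta,a)$.
\item[M2)] Take an odd channel $a'\notin\{a(\cc'),\theta a(\cc),\theta a\}$.
With $\mathbf h':=\frac{q+1}2\mathbf h$, compute
$\cc'':=\mathbf h'+\mathsf{Pair}(\mathbf h',1,N+1,a')$, and set $a(\cc''):=a'$.
\end{enumerate}
The channel $a'$ exists because there are four odd channels.
Stage M2 erases everything accumulated in the odd channels, and leaves a new large term in only one of them.

\begin{lemma}\label{lem:mux}
Suppose that $2n\ell$ divides $1/\sca$ and that $\cc$ and $\cc'$ are tidy.
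Then M1--M2 return a tidy $\cc''$ satisfying \eqref{eq:instr}, and \eqref{eq:conv} holds in each of the four steps.
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:mux}.\hfill$\blacksquare$

\subsection{Performance analysis}

The \emph{multiplexed evaluation} of \eqref{eq:enc} executes the instructions of each block one after another by M1--M2.
In the remaining steps of the block, it evaluates $\mathbf g(t)$ directly.

\begin{theorem}\label{thm:one}
Let \eqref{eq:ctrl} be any real controller stabilizing \eqref{eq:plant}, and let $\epsilon>0$.
Suppose that \eqref{eq:layout}, \eqref{eq:delta}, and \eqref{eq:param} hold, and that
\begin{equation}\label{eq:one}
4J\le T,\qquad N\ge16n\ell.
\end{equation}
Then the multiplexed evaluation of \eqref{eq:enc} guarantees \eqref{eq:goal}.
Every step takes exactly one external product and $O(N)$ further operations in $\Z_q$.
At most $2J\Pi+3$ keys are stored.
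\end{theorem}

\textit{Proof:}
Every input of an instruction is zero, $\mathbf x_0$, some $\mathbf b_{k,h}$, or the output of an earlier instruction.
By Lemma~\ref{lem:mux} and induction, all these inputs are tidy, and \eqref{eq:instr} and \eqref{eq:conv} always hold.
Since $4J\le T$, the instructions finish within their block, and Lemma~\ref{lem:loop} gives \eqref{eq:goal}.

Each step applies one map $\mathsf M_{\cdot,\cdot}$ and a bounded number of additions, scalar multiplications, and signed permutations.
The keys do not depend on the channels $a$ and $a'$.
Stage M1 needs two keys for each instruction in a period of $\Pi$ blocks.
Stage M2 always uses the same two keys, and the direct convolution uses one more.
\hfill$\blacksquare$

Section~\ref{sec:resources} shows that the hypotheses can be met for every stabilizing controller.

\subsection{Lower bound}

Call an implementation \emph{oblivious} if it has the following properties.
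\begin{itemize}
\item The sensor sends $\Enc(\mathcal E(\lceil y(t)/\rr\rfloor))$, and the actuator applies $\omega\,\mathcal U(\Dec(\mathbf u(t)))$.
Here $\omega>0$, and the maps $\mathcal E:\Z^p\to R_q$ and $\mathcal U:R_q\to\Z_q^m$ are additive modulo $q$.
\item The controller runs a fixed sequence of operations.
Each is an external product or an additive map on tuples of elements of $R_q$.
\item This sequence and $N,q,\rr,\omega,\mathcal E,\mathcal U$ are public.
The control law enters only through data stored offline.
\end{itemize}
The packed designs of~\cite{Jang,Song} have this form.
So does ours: its schedule depends only on the dimensions, $T$, $\Pi$, and the scale factors, and these can be chosen in common for any two controllers of equal dimensions.

\begin{proposition}\label{prop:lower}
Let $\bar v>0$, and consider an oblivious implementation with $\rr\le\bar v/4$ that performs no external product in some step $t\ge1$.
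Suppose that it guarantees \eqref{eq:goal} for two controllers $(F,G,H)$ and $(F',G',H')$, each with its own plant.
Then every entry of $HG-H'G'$ is less than $30\epsilon/\bar v$ in absolute value.
\end{proposition}

\textit{Proof:} See Appendix~\ref{app:lower}.\hfill$\blacksquare$

Thus an oblivious program that skips the product even once discloses $HG$ to within $30\epsilon/\bar v$.
If it must serve controllers whose values of $HG$ differ by at least this amount, the count in Theorem~\ref{thm:one} is optimal in every step $t\ge1$.

\section{Resource Requirements}\label{sec:resources}

The parameter $\ell$ trades ring dimension against block length.

\begin{corollary}\label{cor:size}
Let $n_0$ be the order of a stabilizing controller before padding, and let $\delta$ and $T_0$ be as in \eqref{eq:delta}.
The hypotheses of Theorem~\ref{thm:one} can be met for every power of two $N\ge N_0$, with either
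\begin{enumerate}
\item[(a)] $N_0=O\big(\mu n_0+\mu^2(T_0+\log2\mu)\big)$ and $T=O(T_0+n_0/\mu+\log2\mu)$, or
\item[(b)] $N_0=O\big(n_0^2+\mu^2(T_0+\log2\mu)\big)$ and $T=O(T_0+\log(2n_0\mu))$.
\end{enumerate}
In both cases, every odd $q\ge q_0$ is admissible, where
\begin{equation}\label{eq:q}
\log q_0=O\Big(\log\frac{N\varphi\,c_F\,\nu\sigma(1+\|G\|)(1+\|H\|)}{\delta}\Big).
\end{equation}
The implied constants are absolute.
\end{corollary}

\textit{Proof:}
Take powers of two $n\ge n_0$ and $\ell$ such that
\[
16\mu\le\ell\le n,\qquad n\ell\ge\mu^2\max\{2T_0,\,64\log\ell\},
\]
and put $T:=\max\{T_0,\,16\log\ell+24n/\ell\}$ and $N_0:=16n\ell$.
By \eqref{eq:J},
\[
4J\le8\log\ell+\frac{8n}\ell+4+\frac{8T\mu}\ell\le8\log\ell+\frac{12n}\ell+\frac T2\le T.
\]
Moreover, $2T_0\mu^2\le n\ell$ and $2\mu^2(16\log\ell+24n/\ell)\le n\ell/2+48n\ell/256\le n\ell$.
This proves \eqref{eq:layout} and \eqref{eq:one}.
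The least admissible $n$ gives (a) when $\ell=16\mu$, and (b) when $\ell=n$.

For \eqref{eq:q}, take $\rr=\delta$ and the largest $\sca$ and $\LL$ allowed by \eqref{eq:param}.
We have $\|\bar F\|\le c_F^2(\varphi+1)$ and $\rho\le1/\delta$, and $n,\ell,T,m,p$ are at most $N$.
Hence $1/\sca$ and $\Omega$ are bounded by fixed powers of the fraction in \eqref{eq:q}.
So is the lower bound on $q$ in \eqref{eq:param}, apart from a factor $d^2=O((\log q)^2)$.
\hfill$\blacksquare$

\begin{table}[t]
\caption{Designs with encrypted parameters and no bootstrapping or re-encryption ($\tau$ is the least power of two with $\tau\ge\max\{n,m,p\}$)}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||c c c c}
\hline
Design & State matrix & External products per step & Stored keys & Ring dimension\\
\hline
\cite[Theorem 1]{Jang} & integer & $n^2+np+nm$ & $n^2+np+nm$ & any\\
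\cite[Theorem 2]{Jang} & integer & $2n+p+2(\tau-1)$ & $2n+p+\log\tau$ & $N\ge\tau$\\
\cite{Song} & integer & $2+\kappa(1+\log n)+\lceil\log m\rceil$ & $\kappa+2+\log n+\lceil\log m\rceil$ & $N\ge n\mu$\\
Theorem~\ref{thm:two} & real & at most $2$ & $J\Pi+1$ & $N\ge n\ell$\\
Theorem~\ref{thm:one} & real & $1$ & $2J\Pi+3$ & $N\ge16n\ell$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the designs.
For an integer state matrix, $T_0=\Pi=1$, and choice (b) stores $O(\log(2n_0\mu))$ keys regardless of $\kappa$.
For a fixed closed loop with a real state matrix, $T=O(\log(1/\epsilon))$ as $\epsilon\to0$.
The number of keys is then $O(\log(1/\epsilon))$ if all eigenvalues of $F$ on the unit circle are roots of unity, and $O(1/\epsilon)$ in general.

\begin{remark}
The main cost is the factor $\varphi$ in \eqref{eq:q}, since the cost of an external product grows with $\log q$.
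We can always take $\varphi=(1+\|F\|)^{2T}$.
For a fixed closed loop, this gives $\log q_0=O(\log(N/\epsilon))$, the same order as in~\cite{Jang} but with a larger constant.
For an integer state matrix, $\varphi$ contributes $O(\log(2n_0\mu)\log(2+\|F\|))$ bits under (b), but may contribute a number of bits linear in $n_0/\mu$ under (a).
\end{remark}

\begin{remark}
The conditions on the dimensions are moderate.
For an integer state matrix, $n=\ell=64$, $\mu=4$, and $T=16$ give $J=15$, as needed for Theorem~\ref{thm:two}.
The values $n=\ell=16$, $\mu=1$, and $T=80$ give $J=19$, as needed for Theorem~\ref{thm:one}.
Both require only $N\ge2^{12}$.
However, security at the modulus dictated by \eqref{eq:param} may call for a larger $N$.
We have not implemented the designs, and make no claim about measured running times.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Given a sufficiently large ring and modulus, every real stabilizing linear controller can be run over Ring-LWE ciphertexts for an unlimited time with one external product per step.
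The performance error can be made arbitrarily small under bounded disturbances, and neither bootstrapping nor re-encryption is needed.
The count is optimal for oblivious implementations that hide the first Markov parameter.
It remains open whether the same count is possible with a modulus that does not depend on the growth of the powers of $F$.

\appendix

\subsection{Proof of Lemma~\ref{lem:convert}}\label{app:convert}

For an integer matrix, take $\tF=F$, $\bar F=F^T$, and $W_k=I$.

In general, a Jordan block with eigenvalue $\zeta\ne0$ is similar to $\zeta U$, where $U$ is the unipotent Jordan block, an integer matrix.
Hence there is a real invertible $W$ such that $WFW^{-1}$ is block diagonal, with one Schur stable block $F_s$ and further blocks $U\otimes\langle\zeta\rangle$ with $|\zeta|\ge1$.
For real $\zeta$, the symbol $\langle\cdot\rangle$ denotes the number itself.
For a block with nonreal $\zeta$, it denotes the real $2\times2$ matrix of multiplication by a complex number.

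We define $W\tF W^{-1}$, $\bar F$, and $V_k:=W_kW^{-1}$ block by block.
\begin{itemize}
\item \emph{Stable block.}
The three blocks are $F_s$, $0$, and $I$.

\item \emph{$|\zeta|>1$ or $\zeta=\pm1$.}
Let $\zeta^T(1+z)$ be an integer nearest to $\zeta^T$, taken among Gaussian integers if $\zeta$ is nonreal.
Then $|z|\le|\zeta|^{-T}$, and $z=0$ if $\zeta=\pm1$.
For $c_F$ large enough, $T\ge T_0$ gives $|z|\le1/2$.
With the principal root, $\tilde\zeta:=\zeta(1+z)^{1/T}$ satisfies $|\tilde\zeta-\zeta|\le2|\zeta||z|$, and it is real if $\zeta$ is.
The three blocks are $U\otimes\langle\tilde\zeta\rangle$, $U^T\otimes\langle\tilde\zeta^T\rangle$, and $I$.

\item \emph{$|\zeta|=1$ and $\zeta$ nonreal.}
Let $\tilde\zeta$ be a $(T\Pi)$-th root of unity nearest to $\zeta$, so that $|\tilde\zeta-\zeta|\le\pi/(T\Pi)$.
If the order of $\zeta$ is finite and divides $\Pi$, then $\tilde\zeta=\zeta$.
The three blocks are $U\otimes\langle\tilde\zeta\rangle$, $U^T\otimes I_2$, and $I\otimes\langle\tilde\zeta^{-kT}\rangle$.
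\end{itemize}
The matrix $\bar F$ has integer entries, $V_k$ is $\Pi$-periodic, and $\|V_k^{\pm1}\|\le\sqrt2$.
The matrices $V_k^{-1}\bar FV_{k-1}$ and $W\tF^TW^{-1}$ agree on every block except the stable one.
Therefore
\[
E=-W^{-1}\operatorname{diag}(F_s^T,0)W,\qquad\tF^TE=-W^{-1}\operatorname{diag}(F_s^{2T},0)W.
\]
Both $\|F_s^T\|$ and $|z|$ decay exponentially in $T$, with constants depending only on $F$.
Thus \eqref{eq:convert} holds once $c_F$ is large enough in terms of $F$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:matvec}}\label{app:matvec}

Let $\xi:=\Slot(\Dec(\mathbf x))$.
We first ignore the errors of the instructions.

By \eqref{eq:theta}, the first loop applies $(n\ell)^{-1}\sum_{i<\ell}\Psi_{1+2ni}$ to $[\mathbf x]$.
The sum maps $Z^j$ to $Z^j\sum_{i<\ell}Z^{2nij}$, which is $\ell Z^j$ if $\ell$ divides $j$ and zero otherwise.
The first loop therefore yields $n^{-1}\Pack(\xi)$.

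We claim that, after $i$ rounds of the second loop, the message is
\[
n^{-1}\sum_{\theta\in\Theta(0,i)}Z^{o(\theta)}\Psi_\theta(\Pack(\xi)),
\]
where the offsets $o(\theta)$ are multiples of $\ell/2^i$ that are distinct modulo $\ell$.
This holds for $i=0$ with $o(1)=0$.
Round $i$ keeps the old offsets, which are even multiples of $\ell/2^i$, and adds the offsets $\ell/2^i+(2^i+1)o(\theta)$.
These are odd multiples of $\ell/2^i$, and they are distinct modulo $\ell$ because $2^i+1$ is odd.
This proves the claim.

Put $\Theta:=\Theta(0,\log\ell)$ and $\Theta':=\Theta(\log\ell,\log n)$, so that $|\Theta'|=n/\ell$.
Starting from zero, let $\MatVec(S,\mathbf v)$ accumulate $\sum_{\gamma\in\Theta'}P_\gamma\Psi_\gamma\mathbf v$, where
\[
P_\gamma:=\sum_{\theta\in\Theta}\sum_{i,j<n}S_{ij}\,Y^{i-j\gamma\theta}Z^{-\gamma o(\theta)}.
\]
The term $\theta$ of $P_\gamma$ and the term $\theta'$ of $\Psi_\gamma([\mathbf v])$ multiply to $Z^{\gamma(o(\theta')-o(\theta))}$ times a polynomial in $Y$.
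This product reaches the slots only if $\theta'=\theta$.
The slots of the result are thus those of
\[
n^{-1}\sum_{i,j}S_{ij}Y^i\sum_{\gamma\in\Theta'}\sum_{\theta\in\Theta}\Psi_{\gamma\theta}\big(Y^{-j}\Pack(\xi)\big).
\]
By \eqref{eq:theta}, $\gamma\theta$ runs once through the odd residues modulo $2n$.
The sum of the corresponding automorphisms maps $Y^{j'}$, for $|j'|<n$, to $n$ if $j'=0$ and to zero otherwise.
The inner double sum is therefore $n\xi_j$, and the result is $\Pack(S\xi)$.

It remains to bound the errors.
The factor $(n\ell)^{-1}$ is applied before any error is added.
Each of the $2\log\ell$ instructions of $\Expand$ turns an error bound $e$ into $2e+\hat\sigma$.
The error of $[\mathbf v]$ is thus at most $(\ell^2-1)\hat\sigma$.
The final error is at most
$(n/\ell)\big(\Omega(\ell^2-1)+1\big)\hat\sigma\le n\ell\,\Omega\hat\sigma\le N\Omega\hat\sigma$.
\hfill$\blacksquare$

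\subsection{Proof of Lemma~\ref{lem:loop}}\label{app:loop}

\textit{Step 1: dynamics over the integers.}
We show that there are integer vectors $\xi_k$ and $\bar u(t)$, congruent modulo $q$ to $\Slot(\Dec(\mathbf x_k))$ and $\Unpack(\Dec(\mathbf u(t)))$, with the following property.
For $k\ge1$ and $t$ in block $k$, the identities
\begin{align}
\xi_k&=\bar F\xi_{k-1}+\sum_{j<T}\bar G_{k,j}\frac{\bar y(kT-1-j)}{\LL}+\Delta^x_k,\label{eq:xi}\\
\bar u(t)&=\bar H_{k-1,t-kT}\,\xi_{k-1}+\frac{g(t)+\Delta^u(t)}{\sca}\label{eq:ubar}
\end{align}
hold without reduction modulo $q$, with $\|\Delta^x_k\|,\|\Delta^u(t)\|\le\bar\sigma$.

Indeed, Lemma~\ref{lem:matvec} gives the first term of \eqref{eq:xi} with error at most $N\Omega\hat\sigma$.
The exponents $\mu j+i'$ in $\mathbf b_{k,h}$ are distinct and less than $\ell$, so \eqref{eq:rule} gives the sum.
Its error is at most $T\Omega\sigma+T\hat\sigma\le N\Omega\hat\sigma$.
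Equation \eqref{eq:ubar} follows from Lemma~\ref{lem:matvec}, the definition of $S_{k-1,h}$, and \eqref{eq:conv}.
All these congruences have integer coefficients, so we may take \eqref{eq:xi} and \eqref{eq:ubar} as the definitions of the representatives.

For $k=0$, the same error bounds hold with $\xi_0=W_0x^\ini/(\rr\sca\LL)+\Delta_0^x$, and with the first term of \eqref{eq:ubar} replaced by $H\tF^tx^\ini/(\rr\sca^2\LL)$.

\textit{Step 2: an equivalent real controller.}
Put $\hat y(t):=\rr\bar y(t)$ and $\hat x_k:=\rr\sca\LL\,W_k^{-1}\xi_k$.
For $t$ in block $k$, define
\[
x(t):=\tF^{\,t-t_k}\hat x_{k-1}+\sum_{i=t_k}^{t-1}\tF^{\,t-1-i}G\hat y(i),
\]
with the convention $\hat x_{-1}:=x^\ini$.
Let
\[
e_k:=\hat x_k-x(kT),\qquad e^u(t):=\rr\sca^2\LL\,\bar u(t)-Hx(t).
\]
Then $x(0)=x^\ini$ and $x(t+1)=Fx(t)+Gy(t)+e^x(t)$, where
\begin{equation}\label{eq:ex}
e^x(t)=(\tF-F)x(t)+G(\hat y(t)-y(t))+
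\begin{cases}\tF^Te_k,&t+1=(k+1)T,\\0,&\text{otherwise.}\end{cases}
\end{equation}
For $k\ge1$, \eqref{eq:xi} gives
\[
e_k=E\hat x_{k-1}+W_k^{-1}\Big(\sum_{j<T}(\sca\bar G_{k,j}-W_k\tF^jG)\,\hat y(kT-1-j)+\rr\sca\LL\Delta_k^x\Big),
\]
while $e_0=\rr\sca\LL\,W_0^{-1}\Delta_0^x$.

Let $t$ lie in block $k$, and suppose that $\|\hat x_{k-1}\|\le\rho$ and $\|\hat y(i)\|\le\rho$ for all $i<t$.
Every entry of a rounded matrix, multiplied by $\sca$, is within $\sca/2$ of its exact value.
Hence \eqref{eq:convert} and \eqref{eq:param} imply
\begin{equation}\label{eq:ek}
\|e_k\|,\ \|\tF^Te_k\|\le\delta\rho+\varphi c_F\big(\sca pT\rho/2+\rr\sca\LL\bar\sigma\big)\le3\delta\rho.
\end{equation}
In \eqref{eq:ubar}, the rounding error of $\bar H_{k-1,t-kT}$ acts on $W_{k-1}\hat x_{k-1}$, and those of the $\bar D_j$ act on fewer than $2T$ measurements.
Therefore
\begin{equation}\label{eq:eu}
\|e^u(t)\|\le\sca nc_F\rho/2+\sca pT\rho+\rr\sca\LL\bar\sigma\le2\delta\rho.
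\end{equation}

\textit{Step 3: closing the loop.}
The nominal closed-loop state has norm at most $\eta$.
Let $x_e(t):=[x_p(t)-x_p^\nom(t);\,x(t)-x^\nom(t)]$.
We prove by induction on $t$ that
\begin{equation}\label{eq:induct}
\|x_e(t)\|\le K\delta\rho,\qquad u(t)=Hx(t)+e^u(t),
\end{equation}
and that \eqref{eq:ek} and \eqref{eq:eu} hold for $t$ and its block.
Note that $4\delta\rho\le K\delta\rho\le1$.

Assume these statements for all $i<t$.
For such $i$, we have $\|x_p(i)\|,\|x(i)\|\le\eta+1$, and hence $\|\hat y(i)\|\le\rho$.
For every $k'\ge0$ with $k'T<t$, we have $\|\hat x_{k'}\|\le\eta+1+3\delta\rho\le\rho$, and also $\|\hat x_{-1}\|\le\chi\le\rho$.
Step~2 thus gives \eqref{eq:ek} and \eqref{eq:eu} at time $t$.

By \eqref{eq:ex}, $\|e^x(i)\|\le(4+\|G\|)\delta\rho$ for $i<t$.
The disturbances cancel in the error dynamics, which read
\[
x_e(i+1)=\bar Ax_e(i)+[Be^u(i);\,e^x(i)]\quad(i<t),\qquad x_e(0)=0.
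\]
Summing the geometric series gives $\|x_e(t)\|\le K\delta\rho$.
Consequently,
\[
\rr\sca^2\LL\|\bar u(t)\|\le\|H\|\rho+2\delta\rho\le\|H\|\rho+1<\rr\sca^2\LL\,q/2.
\]
The actuator therefore recovers $\bar u(t)$ itself, which completes the proof of \eqref{eq:induct}.

Finally,
$\|u(t)-u^\nom(t)\|\le\|H\|K\delta\rho+2\delta\rho\le(1+\|H\|)K\delta\rho\le\epsilon$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

For $i=0,1$, write $\Psi_\theta(\Dec(\mathbf w(t+i)))=w_i+e_i$, where $w_i:=\Psi_\theta(w(t+i))\in R'$ and $\|e_i\|\le\sigma_*$.
Put $P_0:=P$ and $P_1:=0$.
By Proposition~\ref{prop:fused},
\begin{equation}\label{eq:z}
\Dec(\mathbf z_i)=(P_i+X^8Q_\theta)\big(\Psi_\theta(\Dec(\cc))+X^{\theta a}(w_i+e_i)\big)+\Delta_i,\qquad\|\Delta_i\|\le\sigma_*.
\end{equation}
In the difference, the terms $X^8Q_\theta\Psi_\theta(\Dec(\cc))$ cancel exactly.
This gives part~1 with
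\[
\Xi=X^{\theta a}\big(Pw_0+X^8Q_\theta(w_0-w_1)\big),\qquad\|\Delta\|\le3\Omega\sigma_*+2\sigma_*\le\sigma_1.
\]

For part~2, multiply \eqref{eq:z} by $X^{-\theta a-8}/\sca$.
The map $\Unpack$ reads only exponents divisible by $16$, and the contributions to them are as follows.
\begin{itemize}
\item The term $Q_\theta w_i/\sca$ contributes $g(t+i)/\sca$, by \eqref{eq:Qw}.
\item The term $X^{-8}P_iw_i/\sca$ contributes nothing, since its exponents are $8$ modulo $16$.
\item The errors $e_i$ and $\Delta_i$ contribute at most $3\Omega\sigma_*/\sca$.
\item The factor $X^{-8}P_i+Q_\theta$ lies in channel $0$ and has $1$-norm at most $2\Omega$.
Hence only channel $a$ of $\Dec(\cc)/\sca$ contributes, and by at most $6\Omega^2\sigma_1/\sca$.
\end{itemize}
Since $3\Omega\sigma_*+6\Omega^2\sigma_1\le33\Omega^3\sigma_*=\hat\sigma$, we obtain \eqref{eq:conv}.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:mux}}\label{app:mux}

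Multiplication by $\alpha$ or by $2^{-1}=(q+1)/2$ can turn small errors into large residues.
However, $2n\ell$ divides $1/\sca$.
Each of $\alpha/\sca$, $2^{-1}/\sca$, and $2^{-1}\alpha/\sca$ is therefore congruent modulo $q$ to a positive integer that is at most $1/\sca$.

In M1, channel $a$ of $\Dec(\cc)$ has norm at most $\sigma_1$.
Hence part~2 of Lemma~\ref{lem:pair} applies to $\alpha\cc$, and \eqref{eq:conv} holds in the first two steps.
Part~1 gives
\begin{equation}\label{eq:h}
\Dec(\mathbf h)=\alpha\big(\Dec(\cc')+P\Psi_\theta(\Dec(\cc))\big)+\Xi+\Delta,
\end{equation}
with $\Xi$ in channel $\theta a$ and $\|\Delta\|\le\sigma_1$.

By the choice of $a'$ and the tidiness of $\cc$ and $\cc'$, channel $a'$ of \eqref{eq:h} equals $\alpha e+e'$, where $\|e\|\le(1+\Omega)\sigma_1$ and $\|e'\|\le\sigma_1$.
Channel $a'$ of $\Dec(\mathbf h')/\sca$ is thus congruent to a polynomial of norm at most $3\Omega\sigma_1/\sca$.
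So \eqref{eq:conv} also holds in the last two steps.

The map $\Psi_{N+1}$ fixes even powers of $X$ and negates odd ones, and $N+1\equiv1$ modulo $8$.
By part~1 of Lemma~\ref{lem:pair},
\[
\Dec(\cc'')=2^{-1}\big(\Dec(\mathbf h)+\Psi_{N+1}(\Dec(\mathbf h))\big)+\Xi'+\Delta',
\]
with $\Xi'$ in channel $a'$ and $\|\Delta'\|\le\sigma_1$.
Modulo $q$, the first term is exactly the even part of $\Dec(\mathbf h)$.
The odd channels other than $a'$ therefore contain only terms of $\Delta'$, so $\cc''$ is tidy.

Finally, $\Xi$ and $\Xi'$ contain no powers of $Z$.
Together with \eqref{eq:h}, this gives \eqref{eq:instr} with error at most $2\sigma_1\le\hat\sigma$.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix an entry $(i,i')$, let $\gamma$ and $\gamma'$ be its values in $HG$ and $H'G'$, and put $D:=|\gamma-\gamma'|$.
By symmetry, we may assume that $|\gamma|\ge D/2$.
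Let $j^*:=\lfloor\bar v/\rr\rfloor\ge4$, so that $j^*\rr\ge4\bar v/5$.

Use the same secret key for both controllers.
For each of them, fix the initial state and all random choices, and consider runs $j=0,\dots,j^*$.
In run $j$, entry $i'$ of $v_y(t-1)$ is $j\rr$, and all other disturbances vanish.
Let $u_j$ and $u'_j$ be entry $i$ of $u(t)$ in these runs.

Before step $t$, the data held by a controller are the same in all its runs.
The ciphertext it receives in step $t$ differs from that of run $0$ by $[\mathcal E(je_{i'});\,0]$, where $e_{i'}$ is the $i'$-th unit vector.
Step $t$ is a public additive map, so the resulting difference in $\mathbf u(t)$ is the same for both controllers.
Therefore
\[
f(j):=(u_j-u_0)-(u'_j-u'_0)\in\omega q\Z.
\]
Between runs $j-1$ and $j$, the nominal outputs change by $\gamma\rr$ and $\gamma'\rr$.
Hence \eqref{eq:goal} implies
\[
|f(j)-f(j-1)|\le D\rr+4\epsilon,\qquad|f(j^*)|\ge Dj^*\rr-4\epsilon.
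\]

Suppose that $Dj^*\rr\ge24\epsilon$.
The outputs of the actuator lie in $\omega\Z_q$, so
\[
\omega q>|u_{j^*}-u_0|\ge Dj^*\rr/2-2\epsilon\ge Dj^*\rr/4+4\epsilon\ge D\rr+4\epsilon.
\]
This forces $f(j)=f(j-1)$ for all $j$.
Then $f(j^*)=f(0)=0$, which contradicts $|f(j^*)|\ge20\epsilon$.
Thus $D<24\epsilon/(j^*\rr)\le30\epsilon/\bar v$.
\hfill$\blacksquare$

\end{document}
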